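# On the Complexity of a Class of Composite Optimization Problems with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem $\min_x f(x)+h(Ax-b)$ on $\mathbb R^n$, where $f$ is smooth, $h$ is closed and convex, and $A$ has full row rank. First-order methods store a few vectors, but their cost is polynomial in the condition numbers $\kappa_A$ and $\kappa_f$. Cutting-plane methods depend on these numbers logarithmically, but store $n^2$ numbers. We show that this choice is not forced.

Let $B$ bound the logarithms of $n$, of $1/\epsilon$ and of the problem constants. Suppose that the gradient and proximal oracles also return function values. Our first randomized algorithm uses $O(nB\log B)$ bits. For strongly convex, convex and non-convex $f$, it replaces the factor $\kappa_A$ in the optimal dimension-free bounds by $(nB)^{O(\log B)}$.

Our second randomized algorithm assumes that $f$ is convex and also has a Lipschitz Hessian. It uses $O(n^{5/3}B^5)$ bits, $(nB)^{O(1)}$ gradients and matrix-vector products, and $(nB)^{O(\log B)}$ proximal calls. In particular, for $B=n^{o(1)}$, a convex function with Lipschitz gradient and Hessian can be minimized with polynomially many queries and subquadratic memory.

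## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(Ax-b).\tag{1}$$

The function $f$ has an $L_f$-Lipschitz gradient. The function $h$ is proper, closed and convex, and is accessed through its proximal operator. The matrix $A\in\mathbb R^{m\times n}$ has full row rank, least singular value $\mu_A$ and condition number $\kappa_A=\|A\|/\mu_A$. Linear equality constraints, conic constraints and norm regularizers are all of this form. If $f$ is $\mu_f$-strongly convex, we put $\kappa_f=L_f/\mu_f$.

Let $D$ bound the initial distance to a solution, and let $\Delta$ bound the initial objective gap. For strongly convex, convex and non-convex $f$, respectively, define

$$\mathcal T=\sqrt{\kappa_f}\log(2+D/\epsilon),\qquad \mathcal T=1+D\sqrt{L_f/\epsilon},\qquad \mathcal T=1+L_f\Delta/\epsilon^2.\tag{2}$$

Zhu, Chen, Zhang and Wen [1] solve (1) with $\tilde O(\kappa_A\mathcal T)$ oracle calls, and prove matching lower bounds for linear span algorithms. Related bounds appear in [2, 3].

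The hard instances in [1] have a dimension that grows with the number of iterations. In a fixed dimension, a convex instance can instead be smoothed and passed to a cutting-plane method [4]. The cost is then logarithmic in both condition numbers, but the memory is quadratic in $n$. This raises the question of whether polynomial dependence on $\kappa_A$ and $\kappa_f$ is the price of not storing a matrix. Woodworth and Srebro [5] asked the corresponding question about $1/\epsilon$ for Lipschitz convex functions.

**Contribution.** We answer the question negatively for $\kappa_A$, and also for $\kappa_f$ when the Hessian of $f$ is Lipschitz. Both algorithms are randomized and use function values. In Table 1, $B$ is the logarithmic size parameter of Section 2.1.

- Theorem 1 covers every closed convex $h$ and all three cases, with nearly linear memory. For example, let $\kappa_A=n^t$ with $2\le t\le n$, and let the other constants be polynomial in $n$. The factor $n^t$ of [1] then becomes $n^{O(\log t)}$.
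- Theorem 2 covers convex $f$ with a Lipschitz Hessian. Its gradient and product counts are polynomial in $n$ and in the logarithms of all constants, including the Lipschitz constant of the Hessian. To our knowledge, no such bound was known with $n^{2-\Omega(1)}$ bits, even for $h=0$.
- The main tool for Theorem 2 is an inequality for Hessians of convex functions on random subspaces (Lemma 6). It lets about $\sqrt r$ stored vectors do the work of $r$ cutting planes.

| Method | Memory | Gradients | Products | Proximal calls |
|---|---|---|---|---|
| [1] | $O(1)$ vectors | $\tilde O(\kappa_A\mathcal T)$ | $\tilde O(\kappa_A\mathcal T)$ | $\tilde O(\kappa_A\mathcal T)$ |
| [4] after smoothing, convex $f$ | $n^2B^{O(1)}$ bits | $(nB)^{O(1)}$ | $(nB)^{O(1)}$ | $(nB)^{O(1)}$ |
| [6] after smoothing, convex $f$, $q\le n$ | $(n^2/q)B^{O(1)}$ bits | $(nB)^{O(q)}$ | $(nB)^{O(q)}$ | $(nB)^{O(q)}$ |
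| **Theorem 1** | $O(nB\log B)$ bits | $O(\mathcal T)$ | $\mathcal T(nB)^{O(1)}$ | $\mathcal T(nB)^{O(\log B)}$ |
| **Theorem 2**, convex $f$ with Lipschitz Hessian | $O(n^{5/3}B^5)$ bits | $(nB)^{O(1)}$ | $(nB)^{O(1)}$ | $(nB)^{O(\log B)}$ |

*Table 1. Upper bounds for (1). Our polynomials have large degree, and the algorithms are not intended for practical use.*

**Related works.** The closest upper bound is the recursive cutting-plane method of Blanchard, Zhang and Jaillet [6]. It needs only a separation oracle. However, saving a factor $n^{\delta}$ in memory makes its query bound exponential in $n^{\delta}$.

A second line of work proves memory lower bounds. For Lipschitz convex minimization, it began with Marsden et al. [7]. Menart, Nikolov and Shamir [8] recently showed that $S$ bits force $\tilde\Omega(n^2/\sqrt S)$ queries. These bounds are polynomial in $n$. For feasibility problems with only a separation oracle, Blanchard [9] and Yu and Blanchard [10] proved superpolynomial bounds. Our algorithms avoid that obstruction by using projections and gradient differences, which a separation oracle does not supply.

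Finally, linear systems can be solved in polynomial time and nearly linear space [11], and Lemma 1 is a simple result of this kind. Our outer loop is Huard's method of centers [12], with centers computed by random walks as in Bertsimas and Vempala [13]. That approach stores a matrix describing the shape of the current convex body. Our task is to do without it.

**Organization.** Section 2 reduces minimization to the construction of implicit roundings. Section 3 builds them from proximal calls, and Section 4 builds them from gradients.

**Notations.** We write $\mathbb B$ for the Euclidean unit ball, $\|v\|_M=(v^{\mathrm T}Mv)^{1/2}$, and $\|\cdot\|_K$ for the gauge of a convex set $K$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes an absolute constant that may change between occurrences. The word poly stands for $(nB)^{O(1)}$.

## 2 Preliminaries

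### 2.1 Basic facts and definitions

**Oracles and memory.** A gradient call returns $f(x)$ and $\nabla f(x)$. A product returns $Ax$ or $A^{\mathrm T}y$. A proximal call, for any $\gamma>0$, returns
$$\operatorname{prox}_{\gamma h}(y)=\arg\min_u\{\gamma h(u)+\tfrac12\|u-y\|^2\}$$
and the value of $h$ at that point. Memory means the total work space in bits. Random bits cannot be reread unless they are stored.

**The size parameter.** The algorithms start at the origin. They know $b$, the constants in (2), and an integer $B\ge\log_2(4n)$ such that the following are at most $2^B$:

- $L_f$, $1/L_f$, $\|A\|$, $1/\mu_A$, $\|b\|$ and $1/\epsilon$;
- whichever of $1/\mu_f$, $D$ and $\Delta$ apply;
- the magnitudes of $f(0)$, $\nabla f(0)$, $\operatorname{prox}_h(0)$ and $h(\operatorname{prox}_h(0))$.

We put $d=\log_2(2+B/\log_2(2n))$, so $d=O(\log B)$.

A function is *regular* if it is $2^{-O(B)}$-strongly convex and $2^{O(B)}$-smooth, and its value and gradient at $0$ have magnitude $2^{O(B)}$.

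**Roundings.** A *body* is a compact convex set in dimension at most $n$ that contains a ball of radius $2^{-O(B)}$ and lies in $2^{O(B)}\mathbb B$. A point $c$ is *$\beta$-central* in a body $K$ if $c+(K-K)/\beta\subset K$. A matrix $M\succ0$ is a *$\beta$-rounding* of a symmetric body $E$ if
$$\beta^{-1}\|v\|_M\le\|v\|_E\le\beta\|v\|_M\qquad\text{for all }v.$$
Then $M^{-1}$ rounds the polar of $E$. The sum of two roundings rounds the intersection, up to a factor $\sqrt2$.

**Implicit matrices.** An *implicit matrix* is a procedure that returns a requested entry of a fixed matrix with $O(B)$-bit entries. For instance, $A$ is implicit at the cost of one product per entry.

A randomized set-up of an implicit matrix may fail with any prescribed probability $\delta=1/\mathrm{poly}$. After a successful set-up, each request may err with probability $2^{-CB^2}$. We make $2^{O(B\log B)}$ requests in total, so these latter errors are negligible.

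**Precision.** We keep $pB$ binary places, where $p$ is a large absolute constant, and read oracle answers to the same precision. We describe the computations in exact arithmetic, for the following reason. All radii of bodies and eigenvalues of roundings below lie between $2^{-O(B)}$ and $2^{O(B)}$, with constants independent of $p$ and of the recursion depth. Rounding errors therefore change our inclusions and probabilities by $2^{-\Omega(pB)}$, and membership tests may err that close to the boundary. In Sections 2.4 and 3.2, Lemma 3 restores the invariants with slack at every step. In Section 4, the errors add over polynomially many steps.

### 2.2 Suboptimality measure

We call $x$ an *$\epsilon$-solution* under the following conditions.

**Strongly convex case.** We assume $\|x^\star\|\le D$ and require $\|x-x^\star\|\le\epsilon$.

**Convex case.** We assume that some minimizer satisfies $\|x^\star\|\le D$. Since $h$ may be infinite at every representable point, we require $x$ to lie within $2^{-B}$ of a point $x'$ with $F(x')-F(x^\star)\le\epsilon$.

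**Non-convex case.** We assume $F(0)-\inf F\le\Delta$ and require $L_f\|x-P(x-\nabla f(x)/L_f)\|\le\epsilon$, where
$$P(u)=\arg\min_x\Big\{\frac{L_f}2\|x-u\|^2+h(Ax-b)\Big\}.\tag{3}$$

### 2.3 Subroutines

**Lemma 1.** *Let $M\succ0$ be implicit. Then $M^{-1}$ and a matrix $R$ with $RR^{\mathrm T}=M^{-1}$ are implicit, up to the working precision. Each entry is computed deterministically with poly requests to $M$ and $O(nB)$ bits.*

*Proof.* Scale $M$ to have integer entries. Every minor has $O(nB)$ bits, so it is determined by its residues modulo the primes up to $O(nB)$.

Modulo one prime, Berkowitz's recurrence [14] computes the characteristic polynomials of successive leading submatrices. It uses only matrix-vector products and convolutions, and holds $O(n)$ residues at a time. We combine the primes one by one using the Chinese remainder theorem.

Entries of an inverse are ratios of minors. Entries of a Cholesky factor are minors divided by the square root of a product of two minors. ∎

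The next lemma is the random shift of Saks and Zhou [15]. It makes repeated estimates agree exactly.

**Lemma 2.** *Let $\Sigma$ be a symmetric matrix with entries of magnitude at most poly. Suppose that each entry can be estimated to any accuracy $1/\mathrm{poly}$, with probability $3/4$, at polynomial cost. For any $\zeta=1/\mathrm{poly}$, we can store $O(\log(nB))$ bits that define an implicit symmetric matrix $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|\le\zeta$ and polynomial cost per entry.*

*Proof.* Choose powers of two $s\le\zeta/n$ and $Q\ge3n^2/\delta$. Store a uniformly random multiple $\omega$ of $s/Q$ in $[0,s)$, and set $\tilde\Sigma_{ij}=s\lfloor(\Sigma_{ij}+\omega)/s\rfloor$.

With probability at least $1-\delta$, no $\Sigma_{ij}+\omega$ is within $s/Q$ of a multiple of $s$. Every estimate of accuracy $s/Q$ then gives the same $\tilde\Sigma_{ij}$. A streaming majority vote over $O(B^2)$ estimates gives the required reliability. ∎

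**Lemma 3.** *Suppose that a body $K$ has a membership test, a known poly-central point $c$, and an implicit poly-rounding $M$ of $K-K$. Then we can compute an $8n$-central point of $K$ and set up an implicit $8n$-rounding of $K-K$, with failure probability at most $\delta$. The point, and each entry of the rounding, cost poly tests, poly requests to $M$, and $O(nB)$ additional bits.*

*Proof.* Take $R$ from Lemma 1. The body $K'=R^{-1}(K-c)$ satisfies $\beta^{-1}\mathbb B\subset K'\subset\beta\mathbb B$ for some $\beta=\mathrm{poly}$.

We use the following sampling theorem [16, 17]. Let $V$ be convex and $\Lambda$-Lipschitz on $[-\beta,\beta]^n$. On a grid of sufficiently small inverse-polynomial mesh, consider the lazy nearest-neighbor Metropolis walk with stationary law proportional to $e^{-V}$. From any start, it reaches total variation distance $\zeta$ in time polynomial in $n,\beta,\Lambda,\log(1/\zeta)$ and the inverse mesh. The walk holds one grid point at a time.

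Apply this to $V=\Lambda_0\max\{\|\cdot\|_{K'}-1,0\}$, which we evaluate by bisection. The mass outside $K'$ is at most
$$\int_0^\infty n(1+t)^{n-1}e^{-\Lambda_0t}\,dt\le \frac{n}{\Lambda_0-n}.$$
By averaging samples, we can therefore estimate the mean $\mu$ and each entry of the covariance $\Sigma$ of $K'$ to any accuracy $1/\mathrm{poly}$.

By [18, Theorem 4.1],
$$\mu+\Sigma^{1/2}\mathbb B\subset K'\subset\mu+(n+1)\Sigma^{1/2}\mathbb B.$$
In particular, $\Sigma\succeq(\beta(n+1))^{-2}I$. We can thus compute a point of $\mu+\frac14\Sigma^{1/2}\mathbb B$, and any such point is $6n$-central. Lemma 2 gives $\tilde\Sigma$ with $\Sigma/2\preceq\tilde\Sigma\preceq2\Sigma$. Then $(R\tilde\Sigma R^{\mathrm T})^{-1}$ is a $6n$-rounding of $K-K$. ∎

The quality of the output in Lemma 3 does not depend on the quality of the input. However, the new rounding calls the old one, so each nested use multiplies the cost by poly. A central point causes no such growth, because it can be stored.

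### 2.4 The method of centers

For a regular function $\varphi$, define the *local body*
$$E_\varphi(c,\tau)=\{v:\varphi(c+v)+\varphi(c-v)-2\varphi(c)\le\tau\}.$$
A *rounding routine* for $\varphi$ sets up an implicit poly-rounding of this body whenever $\|c\|$, $\tau$ and $1/\tau$ are at most $2^{O(B)}$.

Let $g$ and $\phi$ be regular, and put $\Psi(x)=g(x)+\phi(Ax-b)$. Choose $R_0=2^{O(B)}$, with $R_0\ge1$, so that the minimizer $x^\circ$ of $\Psi$ lies in $\frac12R_0\mathbb B$. Define $K_\alpha=\{\Psi\le\alpha\}\cap R_0\mathbb B$.

> **Algorithm 1. Method of centers with tolerance $\epsilon'=2^{-O(B)}$**
>
> Start with $c=0$ and a level $\alpha=2^{O(B)}$ for which $K_\alpha=R_0\mathbb B$. Repeat:
>
> 1. Put $\tau=(\alpha-\Psi(c))/2$. If $\tau\le\epsilon'/(20n)$, return $c$. Otherwise replace $\alpha$ by $\alpha-\tau$.
> 2. Set up roundings $M_g$ of $E_g(c,\tau)$ and $M_\phi$ of $E_\phi(Ac-b,\tau)$.
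> 3. With $\sigma=R_0^2-\|c\|^2$, form the implicit matrix
> $$M=M_g+A^{\mathrm T}M_\phi A+\frac{\nabla\Psi(c)\nabla\Psi(c)^{\mathrm T}}{\tau^2}+\frac I\sigma+\frac{cc^{\mathrm T}}{\sigma^2}.$$
> 4. Use Lemma 3 to replace $c$ by an $8n$-central point of $K_\alpha$. Discard the roundings.

**Proposition 1.** *With probability at least $2/3$, Algorithm 1 returns $c$ with $\Psi(c)-\Psi(x^\circ)\le\epsilon'$ after $O(nB)$ iterations. It uses poly entry requests, products, and evaluations of $g$, $\phi$ and their gradients. Apart from the rounding routines, it uses $O(nB)$ bits.*

*Proof.* Suppose that $c$ is $8n$-central in $K_\alpha$ before Step 1, as it is initially. Then $c+(c-x^\circ)/(8n)\in K_\alpha$. Convexity gives
$$\alpha-\Psi(c)\ge\frac{\alpha-\Psi(x^\circ)}{8n+1},\qquad\text{so}\qquad \tau\ge\frac{\alpha-\Psi(x^\circ)}{18n}.$$
This proves the stopping guarantee and the iteration bound.

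Since $(c+K_\alpha)/2\subset K_{\alpha-\tau}\subset K_\alpha$, the point $c$ is $16n$-central in $K=K_{\alpha-\tau}$. If the algorithm has not stopped, $K$ contains a ball of radius $2^{-O(B)}$ around $x^\circ$. Centrality then gives $\sigma\ge2^{-O(B)}$.

The set $E=(K-c)\cap(c-K)$ lies between $(K-K)/(16n)$ and $K-K$. Let $E'$ be the set of $v$ satisfying
$$v\in E_g(c,\tau),\quad Av\in E_\phi(Ac-b,\tau),\quad|\langle\nabla\Psi(c),v\rangle|\le\tau,\quad\|v\|^2\le\sigma,\quad|\langle c,v\rangle|\le\sigma.$$

If $v\in E$, then $\Psi(c\pm v)\le\Psi(c)+\tau$ and $2|\langle c,v\rangle|+\|v\|^2\le\sigma$. Second differences of convex functions are nonnegative, so $v/2\in E'$.

If $v\in E'$, then $\Psi(c\pm v)\le\Psi(c)+3\tau$ and $2|\langle c,v\rangle|+\|v\|^2\le3\sigma$. Hence $v/3\in E$.

The matrix $M$ is a poly-rounding of $E'$, and therefore of $K-K$. Lemma 3 applies and restores the invariant. A union bound over the $O(nB)$ iterations finishes the proof. ∎

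We can reduce the failure probability to $2^{-CB}$ by making $O(B)$ runs and keeping the best value of $\Psi$. A run that exceeds its resource bounds is aborted.

The next lemma connects Proposition 1 to (1). It is the only place where the rank assumption is used. Let $h_\eta(y)=\min_u\{h(u)+\|u-y\|^2/(2\eta)\}$.

**Lemma 4.** *Let $g$ be regular, and let $x^\star$ minimize $g(x)+h(Ax-b)$. For every constant $C$ there is $\eta=2^{-O(B)}$ such that $\phi=h_\eta+\frac\eta2\|\cdot\|^2$ is regular and $\|x^\circ-x^\star\|\le2^{-CB}$.*

*Proof.* Put $\bar y=\operatorname{prox}_h(0)$, so that $-\bar y\in\partial h(\bar y)$. This bounds the value and gradient of $h_\eta$ at $(1-\eta)\bar y$, and regularity follows.

At the least-norm solution of $Ax-b=\bar y$, the objective has a subgradient of norm $2^{O(B)}$. Strong convexity gives $\|x^\star\|\le2^{O(B)}$.

Put $y^\star=Ax^\star-b$. Since $A$ is onto, there is $\lambda^\star\in\partial h(y^\star)$ with $A^{\mathrm T}\lambda^\star=-\nabla g(x^\star)$. Thus $\|\lambda^\star\|\le2^{O(B)}$.

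Let $y=Ax^\circ-b$ and $\lambda=\nabla h_\eta(y)\in\partial h(y-\eta\lambda)$. Monotonicity of $\partial h$ yields
$$\langle\lambda-\lambda^\star,y-y^\star\rangle\ge\eta\langle\lambda-\lambda^\star,\lambda\rangle\ge-\eta\|\lambda^\star\|^2/4.$$
If $g$ is $\mu$-strongly convex, the two optimality conditions now give
$$\mu\|x^\circ-x^\star\|^2\le-\langle\lambda+\eta y-\lambda^\star,y-y^\star\rangle\le\tfrac\eta4\big(\|\lambda^\star\|^2+\|y^\star\|^2\big).\qquad∎$$

## 3 Upper bounds with nearly linear memory

### 3.1 Rounding by proximal calls: Intuition

The widths of a body range over $O(B)$ binary scales. Applying Lemma 3 to one scale after another would cost $(nB)^{O(B)}$.

A projection routine lets us isolate any interval of scales. Adding a ball erases the smaller widths, and intersecting with a ball erases the larger ones. We can therefore round the two halves of an interval independently and merge the results. This reduces the recursion depth to $O(\log B)$.

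### 3.2 Rounding by proximal calls: Analysis

**Lemma 5.** *Let $Y\subset\mathbb R^m$ be a body with a Euclidean projection routine and a stored $16n$-central point. We can set up an implicit poly-rounding of $Y-Y$ whose entries cost $(nB)^{O(d)}$ projections and $O(nB\log B)$ bits.*

*Proof.* Translate the central point to $0$, so that $-Y\subset16nY$. For $0<s\le u$, put
$$Y_{s,u}=(Y+s\mathbb B)\cap u\mathbb B.$$
One projection tests membership in this set. Moreover $-Y_{s,u}\subset16nY_{s,u}$, so $0$ is $17n$-central in it.

We construct an $8n$-rounding $M_{s,u}$ of $Y_{s,u}-Y_{s,u}$ recursively. If $u\le2ns$, take $M_{s,u}=I/s^2$. Otherwise put $t=\sqrt{su}$, and assume that $M_{s,t}$ and $M_{t,u}$ are available.

Let $RR^{\mathrm T}=M_{t,u}^{-1}$ and $r_i=Re_i/(200n^2)$. The rounding and centrality bounds give $r_i\in Y_{t,u}$. Let $p_i$ be the projection of $r_i$ onto $Y$. Then
$$\|p_i-r_i\|\le t,\qquad\|p_i\|\le u,\qquad p_i\in Y_{s,u}.$$

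We claim that the inverse of
$$\Sigma=\sum_ip_ip_i^{\mathrm T}+M_{s,t}^{-1}$$
is an $n^{O(1)}$-rounding of $Y_{s,u}-Y_{s,u}$. Up to a factor $\sqrt2$, the ellipsoid $\Sigma^{1/2}\mathbb B$ equals
$$\mathcal E=\Big\{\sum_i\theta_ip_i:\|\theta\|\le1\Big\}+M_{s,t}^{-1/2}\mathbb B.$$
Both summands lie in $n^{O(1)}(Y_{s,u}-Y_{s,u})$.

Conversely, let $y\in Y_{s,u}$. Since $y\in Y_{t,u}$, we can write $y=\sum_i\theta_ir_i$ with $\|\theta\|_1\le n^{O(1)}$. The remainder
$$y'=y-\sum_i\theta_ip_i=\sum_i\theta_i(r_i-p_i)$$
has norm at most $\|\theta\|_1t$. Since $\pm p_i\in16nY$, it also belongs to $(1+16n\|\theta\|_1)(Y+s\mathbb B)$. Thus $y'\in n^{O(1)}Y_{s,t}$, and so $y\in n^{O(1)}\mathcal E$. This proves the claim.

Lemma 3 now turns $\Sigma^{-1}$ into the required $M_{s,u}$. Each node uses its own independent shift in Lemma 2. Its matrix is therefore fixed once the shifts in its subtree are fixed.

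At the root, choose $s$ and $u$ with $s\mathbb B\subset Y\subset u\mathbb B$ and $u/s=2^{O(B)}$. Then $Y\subset Y_{s,u}\subset2Y$.

The tree has depth $O(d)$ and $O(B/\log(2n))$ nodes. An entry at one node costs poly projections and poly requests to its children, with the same polynomial at every node. The stack holds $O(nB)$ bits per level, and the shifts take $O(B\log B)$ bits in total. ∎

**Proposition 2.** *The function $\phi$ of Lemma 4 has a rounding routine that uses $O(nB\log B)$ bits. Its set-up, and each entry, cost $(nB)^{O(d)}$ proximal calls and no other oracle calls.*

*Proof.* Fix $c$ and $\tau$, and define
$$\psi(v)=\phi(c+v)-\phi(c)-\langle\nabla\phi(c),v\rangle,\qquad U=\{\psi\le\tau\},\qquad Z=\{\psi^*\le\tau\},$$
where $\psi^*$ is the convex conjugate. Both $\psi$ and $\psi^*$ are regular and nonnegative, and vanish at $0$.

For such functions, $\tau U^\circ\subset Z\subset2\tau U^\circ$, where $U^\circ$ is the polar [19, Theorem 14.7]. Also
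$$E_\phi(c,\tau)\subset U\cap(-U)\subset2E_\phi(c,\tau).$$
Hence the gauge of $E_\phi(c,\tau)$ is within a constant factor of the support function of $(Z-Z)/\tau$. If $M$ rounds $Z-Z$, then $M^{-1}/\tau^2$ rounds $E_\phi(c,\tau)$.

Next we project onto $Z$. We have
$$\operatorname{prox}_{th_\eta}(y)=y+\frac t{t+\eta}\big(\operatorname{prox}_{(t+\eta)h}(y)-y\big).$$
Together with Moreau's identity and completion of the square, this computes $\lambda(\gamma)=\operatorname{prox}_{\gamma\psi^*}(\lambda_0)$ in $O(1)$ proximal calls. Fenchel's equality gives the value $\psi^*(\lambda(\gamma))$.

This value is nonincreasing in $\gamma$, and is at most $\tau$ once $\gamma\ge\|\lambda_0\|^2/(2\tau)$. The projection of $\lambda_0$ onto $Z$ is $\lambda(\gamma)$ for the least $\gamma\ge0$ with value at most $\tau$. The path $\lambda(\gamma)$ is $2^{O(B)}$-Lipschitz, so bisection finds the projection with $O(B)$ calls. We can then also project onto every $Y_r=Z+r\mathbb B$.

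It remains to find a central point. Start with $r=2^{O(B)}$ such that $Z\subset r\mathbb B$. Then $0$ is $4$-central in $Y_r$.

Since $Y_r/2\subset Y_{r/2}\subset Y_r$, an $8n$-central point $z$ of $Y_r$ gives the $16n$-central point $z/2$ of $Y_{r/2}$. Lemmas 5 and 3 improve this to an $8n$-central point, and we keep only that point. After $O(B)$ halvings, $Z\subset Y_r\subset2Z$. One more application of Lemma 5 gives the rounding. ∎

### 3.3 Strongly convex, convex and non-convex cases

**Theorem 1.** *Under the assumptions of Sections 2.1 and 2.2, in each of the three cases there is a randomized algorithm that uses $O(nB\log B)$ bits and returns an $\epsilon$-solution of (1) with probability at least $1-2^{-B}$. It makes*
$$O(\mathcal T)\ \text{gradient calls},\qquad\mathcal T(nB)^{O(1)}\ \text{products},\qquad\mathcal T(nB)^{O(d)}\ \text{proximal calls},$$
*where $\mathcal T$ is given by (2) and $d=\log_2(2+B/\log_2(2n))$.*

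*Proof.* Let $\|u\|\le2^{O(B)}$. The local bodies of $g(x)=\frac{L_f}2\|x-u\|^2$ are known balls. By Lemma 4 and Propositions 1 and 2, we can compute the point $P(u)$ of (3) to any distance $\zeta=2^{-CB}$, with failure probability $2^{-CB}$. This takes poly products, $(nB)^{O(d)}$ proximal calls and no gradient of $f$.

Run the proximal gradient method, or its accelerated version, with this subroutine. Let $x_k$ be the exact value of $P$ at the argument actually used. The stored iterate is within $\zeta$ of $x_k$. Since the momentum coefficients lie in $[0,1]$, the sequence $x_k$ is a run of the method with exact proximal steps and gradient errors of norm $O(L_f\zeta)$.

For convex $f$, the analysis of the accelerated method in [20, Proposition 2] gives
$$F(x_k)-F(x^\star)\le\frac{2L_f}{(k+1)^2}\big(\|x_0-x^\star\|+O(k^2\zeta)\big)^2.$$
That analysis also keeps the iterates within $\|x_0-x^\star\|+O(k^2\zeta)$ of $x^\star$. This proves the convex case.

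For strongly convex $f$, the same bound shows that $O(\sqrt{\kappa_f})$ steps halve the distance to $x^\star$, up to an arbitrarily small error $2^{-CB}$. We restart $O(\log(2+D/\epsilon))$ times.

For non-convex $f$, use no momentum. The descent inequality gives
$$F(x_{k+1})\le F(x_k)-\frac{L_f}4\|x_{k+1}-x_k\|^2+O(L_f\zeta^2).$$
Stop when two successive stored iterates are within $\epsilon/(2L_f)$, and return the first of them. It is an $\epsilon$-solution. Every earlier step decreases $F$ by $\Omega(\epsilon^2/L_f)$. So there are $O(\mathcal T)$ steps, and all iterates have norm $2^{O(B)}$.

In each case there are at most $2^{O(B)}$ subproblems, and a union bound applies. ∎

**Remark.** If $h$ is separable, so is $\phi$. The body $E_\phi$ then lies between a box and $1/m$ times that box, and $m$ bisections find the box. In this case $(nB)^{O(d)}$ can be replaced by $(nB)^{O(1)}$, both here and in Theorem 2. This covers linear equalities, linear inequalities and the $\ell_1$ norm.

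## 4 Upper bounds for functions with a Lipschitz Hessian

### 4.1 Rounding by gradient calls: Intuition

A cutting-plane method stores one vector for each cut. In contrast, a point in a stored $k$-dimensional subspace is described by $k$ numbers. The Hessian at that point can be recomputed from gradient differences whenever it is needed.

Suppose that the average curvature is spread over at least $r$ directions. We show that Hessians on one random subspace of dimension about $\sqrt r$ then make as much progress as $r$ cuts. If the curvature is instead concentrated, a single cut decreases a second potential by a relative amount of about $1/r$. Up to powers of $B$, the two kinds of steps store $n/\sqrt r$ and $r$ vectors. These balance at $r=n^{2/3}$.

### 4.2 Hessians on a random subspace

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^n$. For a function $\xi(z)$, let $\xi_j$ be its Hermite component of degree $j$. We use two known inequalities.

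Gaussian hypercontractivity [21, Chapter 5] states that, for $0<\theta\le1$,
$$\sum_j\theta^j\,\mathbb E\xi_j^2\le\|\xi\|_{L^{1+\theta}}^2.\tag{4}$$

The noncommutative Khintchine inequality [22, Section 9.8] implies the following. If the matrices $T_i$ have at most $n^2$ rows and columns, and $q\ge\log_2(4n)$, then
$$\Big(\mathbb E\Big\|\sum_iz_iT_i\Big\|^q\Big)^{1/q}\le C\sqrt q\,\max\big\{\|[T_1\cdots T_n]\|,\ \|[T_1^{\mathrm T}\cdots T_n^{\mathrm T}]\|\big\}.\tag{5}$$

**Lemma 6.** *Let $H$ be the almost-everywhere Hessian of a convex function $G$ with Lipschitz gradient, and put $\bar H=\mathbb EH(z)$. Suppose that, for some $r\ge1$ and $\ell\ge\log_2(4n)$,*
$$\operatorname{tr}\bar H=1,\qquad\|\bar H\|\le1/r,\qquad H(z)\preceq2^\ell\bar H.$$
*Let $X$ be an $n\times k$ standard Gaussian matrix with $k\ge C\ell^3\sqrt r$. Let $\hat H$ be the average of $H(Xu)$ over the unit sphere of $\mathbb R^k$. Then*
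$$\mathbb E\|\hat H\|_F^2\le2/r.$$

Positivity alone does not explain this bound. For the field $zz^{\mathrm T}/\|z\|^2$, which is not a Hessian, $\hat H$ has rank at most $k$. The proof uses the symmetry of fourth derivatives to control a higher Hermite level by a lower one, in the spirit of Talagrand's inequality for increasing sets [23].

*Proof.* Put $w_j=\mathbb E\|H_j\|_F^2$ and $\theta=1/\ell$. For unit vectors $x,y$, let
$$\xi=x^{\mathrm T}Hy,\qquad\sigma(x,y)=(x^{\mathrm T}\bar Hx\cdot y^{\mathrm T}\bar Hy)^{1/2}.$$
Since $H\succeq0$, we have $\mathbb E|\xi|\le\sigma$ and $|\xi|\le2^\ell\sigma$. Hence $\|\xi\|_{L^{1+\theta}}\le2\sigma$. By (4),
$$\sum_j\theta^j\,\mathbb E\xi_j^2\le4\sigma(x,y)^2,\qquad\sum_j\theta^jw_j\le4.\tag{6}$$
The second inequality follows by summing the first over coordinate vectors.

*Step 1: a better bound for $w_2$.* Define
$$T_{ijst}=\mathbb E\big[H_{ij}(z)(z_sz_t-\delta_{st})\big].$$
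Two integrations by parts identify $T$ with the fourth Hermite coefficient of $G$. Thus $T$ is symmetric in all four indices. Write $T[x,y]$ for the matrix obtained by contracting two indices with $x$ and $y$.

Since $\mathbb E\xi_2^2=\frac12\|T[x,y]\|_F^2$, inequality (6) gives $\|T[x,y]\|_F\le3\ell\sigma(x,y)$. For a unit vector $x$, it follows that
$$\sum_j\|T[x,e_j]\|_F^2\le9\ell^2/r.$$

Now let $\sum_is_ix_iy_i^{\mathrm T}$ be the singular value decomposition of a matrix of Frobenius norm one. Then
$$\Big\|\sum_is_iT[x_i,y_i]\Big\|_F\le\frac{3\ell}{\sqrt r}\sum_is_i(x_i^{\mathrm T}\bar Hx_i)^{1/2}\le\frac{3\ell}{\sqrt r}.$$
By symmetry, every arrangement of $T$ as an $n\times n^3$ or $n^2\times n^2$ matrix has operator norm at most $3\ell/\sqrt r$.

Let $z'$ be an independent copy of $z$. We have
$$H_2(z)=\tfrac12\,\mathbb E_{z'}\big(T[z,z]-T[z',z']\big)=\mathbb E_{z'}\,T\Big[\frac{z+z'}{\sqrt2},\frac{z-z'}{\sqrt2}\Big].$$
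The last two arguments are independent standard Gaussian vectors. Put $q=\ell+1$. Apply Jensen's inequality, and then apply (5) once for each argument. The four resulting matrices are arrangements of $T$ of the kinds just bounded. Therefore
$$(\mathbb E\|H_2\|^q)^{1/q}\le C\ell^2/\sqrt r.$$

As above, $\|\operatorname{tr}H\|_{L^{1+\theta}}\le2$. Orthogonality, positivity and Hölder's inequality yield
$$w_2=\mathbb E\langle H,H_2\rangle\le\mathbb E\big[\operatorname{tr}H\cdot\|H_2\|\big]\le C\ell^2/\sqrt r.\tag{7}$$

*Step 2: averaging over the subspace.* Let $\rho$ be the inner product of two independent uniform unit vectors $u,u'\in\mathbb R^k$. Given these vectors, $Xu$ and $Xu'$ are $\rho$-correlated standard Gaussians. Thus
$$\mathbb E\|\hat H\|_F^2=\sum_jw_j\,\mathbb E\rho^j.$$

The odd moments of $\rho$ vanish, and
$$\mathbb E\rho^2=1/k,\qquad\mathbb E\rho^4\le3/k^2,\qquad\mathbb P(|\rho|>\theta)\le2e^{-k\theta^2/2}.$$
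We also have $w_0\le1/r$ and $\sum_jw_j\le4^\ell$. When $j\ge4$ and $|\rho|\le\theta$, we use $|\rho|^j\le\theta^j(\rho/\theta)^4$. With (6) and (7), this gives
$$\mathbb E\|\hat H\|_F^2\le\frac1r+\frac{C\ell^2}{k\sqrt r}+\frac{12\ell^4}{k^2}+2\cdot4^\ell e^{-k/(2\ell^2)}.$$
Since $r\le n\le2^\ell$, the assumed bound on $k$ makes the right side at most $2/r$. ∎

### 4.3 Rounding by gradient calls: Analysis

Let $g$ be regular, with a $2^{O(B)}$-Lipschitz Hessian. Fix $c$ and $\tau$, and put
$$s(v)=\frac{g(c+v)+g(c-v)-2g(c)}\tau.$$
Let $N$ be the norm with unit ball $\{s\le1\}=E_g(c,\tau)$.

For $v\ne0$, put $y=v/N(v)$ and $\nu=\nabla s(y)/\langle\nabla s(y),y\rangle$. Implicit differentiation gives $\nabla N(v)=\nu$ and
$$Q(v):=\nabla^2\big(\tfrac12N^2\big)(v)=\nu\nu^{\mathrm T}+\frac{(I-\nu y^{\mathrm T})\nabla^2s(y)(I-y\nu^{\mathrm T})}{\langle\nabla s(y),y\rangle}.\tag{8}$$

Thus $Q$ is homogeneous of degree zero and $2^{O(B)}$-Lipschitz on the unit sphere. Its eigenvalues lie between $2^{-O(B)}$ and $2^{O(B)}$. Fix $\ell=O(B)$, with $\ell\ge B$, such that $Q(v)\preceq2^\ell Q(v')$ for all nonzero $v,v'$. We evaluate $N$ by bisection and $\nabla^2s$ by gradient differences. So $Q(v)$ is implicit, with poly gradient calls per entry.

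For a current matrix $M\succ0$, let $RR^{\mathrm T}=M^{-1}$ and define
$$\Phi=\mathbb EN(Rz)^2,\qquad\tilde N(v)=N(Rv)/\sqrt\Phi,\qquad G=\tfrac12\tilde N^2,\qquad H=\nabla^2G.$$

We record four facts.

1. For a unit vector $e$, Jensen's inequality gives $1=\mathbb E\tilde N(z)^2\ge\mathbb E\tilde N(\langle z,e\rangle e)^2=\tilde N(e)^2$. Hence
$$\tilde N(v)\le\|v\|,\qquad\|\nabla G(v)\|\le\|v\|.\tag{9}$$
2. Integration by parts gives $\bar H=\mathbb E[\nabla G(z)z^{\mathrm T}]$. Euler's identity then gives $\operatorname{tr}\bar H=1$. Since $|\langle v,\nabla G(z)\rangle|\le\tilde N(v)\tilde N(z)$, we also obtain
$$v^{\mathrm T}\bar Hv\le\tilde N(v)\|v\|.\tag{10}$$
3. We have $H(z)\preceq2^\ell\bar H$.
4. By Jensen's inequality, $\Phi$ does not increase when $M$ increases in the semidefinite order.

By (9), sampling estimates $\Phi$ to relative accuracy $1/\mathrm{poly}$, and the entries of $\bar H$ to absolute accuracy $1/\mathrm{poly}$. Apply Lemma 2 to $\bar H$ and run the power method from each coordinate vector. For any $\zeta=1/\mathrm{poly}$, this finds a unit vector $w$ and a number $\lambda$ such that
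$$\big|\lambda-\|\bar H\|\big|\le\zeta,\qquad\|\bar Hw-\lambda w\|\le\zeta.\tag{11}$$
These computations take polynomial time and $O(nB)$ bits.

Set $r=\lceil n^{2/3}\rceil$, $k=\lceil C\ell^3\sqrt r\rceil$ and $\Lambda=\lceil Cn^2\ell\sqrt k\rceil$.

> **Algorithm 2. Rounding a norm**
>
> Start with $M=2^{-O(B)}I$ such that $\|v\|_M\le N(v)$ for all $v$. Repeat:
>
> 1. Estimate $\Phi$. If the estimate is at most $2$, return $M$.
> 2. Find $w$ and $\lambda$ as in (11).
> 3. *Single step.* If $\lambda\ge1/(2r)$, put $S=ww^{\mathrm T}$.
> 4. *Block step.* Otherwise draw an $n\times k$ standard Gaussian matrix $X$, with first column $x$. Make $\Lambda r$ independent trials of the following kind.
>    - Draw a standard Gaussian $u'\in\mathbb R^{k-1}$. For $u=(t,u')$, put $a(t)=x^{\mathrm T}H(Xu)x$ and $\omega=\int_{-3}^3a(t)\,dt$.
>    - Draw $t\in[-3,3]$ with density $a(t)/\omega$.
>    - Accept $u$ with probability $\min\{1,\ \pi(t)\,\omega\operatorname{tr}H(Xu)/(\Lambda a(t))\}$, where $\pi$ is the standard normal density.
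>
>    Let $S$ be the sum of $H(Xu)/\operatorname{tr}H(Xu)$ over the accepted points.
> 5. Replace $M$ by $R^{-\mathrm T}(I+S)R^{-1}$.

The function $a(t)$ is the derivative of $\langle x,\nabla G(X(t,u'))\rangle$. So $\omega$ takes two evaluations of $\nabla G$, and $t$ is drawn by bisection on its distribution function. In this way we find curvature even when it is concentrated on a very short interval. The error in $\Phi$ only rescales $\Lambda$ in the acceptance rule by $1\pm1/\mathrm{poly}$, and we suppress it.

A single step adds $(MRw)(MRw)^{\mathrm T}$ to $M$, and we store the vector $MRw$. A block step adds positive multiples of the matrices $Q(RXu)$. For it we store $RX$, the accepted points $u$ and the coefficients. Every entry of $M$ is then computed directly from the stored data and (8), with no call to an earlier matrix.

**Lemma 7.** *If $\zeta\le1/(4r)$, a single step multiplies $\Phi$ by at most $1-1/(C\ell r)$.*

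*Proof.* Write $z=z_\perp+\xi w$ and $\chi(t)=\mathbb EG(z_\perp+t\xi w)$. Then $\chi(1)=1/2$, and the step multiplies $\Phi$ by $2\chi(1/\sqrt2)$. Integration by parts gives
$$\chi'(t)=t\,\mathbb E\big[w^{\mathrm T}H(z_\perp+t\xi w)w\big]\ge0.$$

The event $\xi^2>4\ell+4$ has probability at most $2^{-\ell-1}$. It therefore contributes at most half of $\mathbb E[w^{\mathrm T}H(z)w]$. Off this event, the density of $\mathcal N(0,t^2)$ is at least half the standard density whenever $1-1/(C\ell)\le t\le1$. For these $t$,
$$\chi'(t)\ge\tfrac18w^{\mathrm T}\bar Hw\ge\frac1{32r}.$$
Integrating proves the lemma. ∎

**Lemma 8.** *If $\|\bar H\|\le1/r$, a block step satisfies*
$$\mathbb ES\preceq r\bar H,\qquad\mathbb E\log\det(I+S)\ge r/24.$$

*Proof.* Given $X$, the accepted point of one trial has the subprobability density
$$\frac1\Lambda\min\Big\{\operatorname{tr}H(Xu),\ \frac{\Lambda a(t)}{\pi(t)\omega}\Big\}\mathbf 1_{\{|t|\le3\}}\tag{12}$$
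with respect to the standard Gaussian law of $u$. Since $H$ is homogeneous of degree zero, $\mathbb E[S\mid X]\preceq r\hat H$. This proves the first assertion.

Each summand of $S$ has Frobenius norm at most one, and the trials are independent given $X$. Lemma 6 therefore gives
$$\mathbb E\|S\|_F^2\le\mathbb E\operatorname{tr}S+r^2\,\mathbb E\|\hat H\|_F^2\le3r.$$

We next show that $\mathbb E\operatorname{tr}S\ge r/2$. Let $X$ and $u$ be independent standard Gaussians, and put $z=Xu/\|u\|$ and $\varrho=t/\|u\|$. Then
$$x=\varrho z+\sqrt{1-\varrho^2}\,z',$$
where $u,z,z'$ are independent standard Gaussians.

Reweight their joint law by the probability density $\operatorname{tr}H(Xu)=\operatorname{tr}H(z)\le2^\ell$. Only the law of $z$ changes. Let $e(z)$ be a unit top eigenvector of $H(z)$. With reweighted probability at least $1/2$, all of the following hold:
$$|t|\le3,\qquad k/2\le\|u\|^2\le2k,\qquad\|z\|,\|z'\|\le C\sqrt{n\ell},\qquad|\langle x,e(z)\rangle|\ge1/10.$$
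The first three conditions follow from Gaussian tail bounds. For the last, condition on $u$ and $z$. When the first two conditions hold, the inner product is Gaussian with variance at least $1/2$. Its magnitude is then below $1/10$ with probability at most $0.12$.

On this event, $a(t)\ge\operatorname{tr}H(Xu)/(100n)$. By (9),
$$\omega\le2\|x\|(\|Xu\|+6\|x\|)\le Cn\ell\sqrt k.$$
By the choice of $\Lambda$, the minimum in (12) is then its first term. So a trial is accepted with probability at least $1/(2\Lambda)$, and $\mathbb E\operatorname{tr}S\ge r/2$.

Finally, $\log(1+y)\ge y/6-y^2/72$ for $y\ge0$. Applying this to the eigenvalues of $S$ gives $\mathbb E\log\det(I+S)\ge r/12-r/24$. ∎

**Proposition 3.** *Every regular function with a $2^{O(B)}$-Lipschitz Hessian has a rounding routine that uses $O(n^{5/3}B^5)$ bits. Its set-up, and each entry, cost poly gradient calls.*

*Proof.* Run Algorithm 2, and abort if it exceeds $C_0nB/r$ block steps or $C_0nB$ accepted points. The constant $C_0$ is chosen below.

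Initially $\Phi\le2^{O(B)}$, and $\Phi\ge1$ whenever a step is taken. By Lemma 7 there are $O(rB^2)$ single steps. Let $J=\mathrm{poly}$ bound the total number of steps, and put
$$\Gamma=8r^2+nrJ/\delta,\qquad\zeta=1/(4rJ).$$
We take enough samples that all estimates are correct with probability at least $1-\delta$.

*Quality of the rounding.* Call a step *valid* if $S\preceq\Gamma\bar H+I/J$. For a single step, (11) gives
$$\lambda|\langle w,v\rangle|\le(v^{\mathrm T}\bar Hv)^{1/2}+\zeta\|v\|,$$
so the step is valid. For a block step, Lemma 8 gives $\mathbb E\operatorname{tr}(\bar H^{-1}S)\le nr$. By Markov's inequality, the step is invalid with probability at most $\delta/J$.

Let $M'$ be the matrix after a valid step. Applying (10) to $R^{-1}v$ and using $\Phi\ge1$, we obtain
$$\|v\|_{M'}^2\le(1+1/J)\|v\|_M^2+\Gamma N(v)\|v\|_M.$$
Hence $\|v\|_{M'}\le(1+1/J)\|v\|_M+\Gamma N(v)$. As long as all steps are valid,
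$$\|v\|_M\le3(1+J\Gamma)N(v).\tag{13}$$
At termination $\Phi\le4$, and (9) gives $N(v)\le2\|v\|_M$. The returned matrix is therefore a poly-rounding.

*Number of block steps.* For the analysis, stop the run at the first wrong estimate, or just after the first invalid step. One step increases $\log\det M$ by at most $n\log(1+\Lambda r)$. Together with (13), this bounds the total increase by $C_1nB$. Here $C_1$ depends only logarithmically on $C_0$.

No step decreases $\log\det M$. Each block step increases it by at least $r/24$ in conditional expectation. So the expected number of block steps is at most $24C_1nB/r$. Each accepts at most $r$ points in expectation, so the expected number of accepted points is at most $24C_1nB$.

For large $C_0$, the run aborts with probability at most $1/4+2\delta$. Restarting an aborted run up to $O(\log(1/\delta))$ times gives total failure probability $O(\delta)$.

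*Memory.* We store $O(rB^2)$ vectors for the single steps. For the block steps we store $O(nB/r)$ matrices of size $n\times k$, and $O(nB)$ points of $\mathbb R^k$ with their coefficients. Every number has $O(B)$ bits, and $k=O(B^3\sqrt r)$. The total is
$$O\big(nrB^3+n^2B^5/\sqrt r+n\sqrt r\,B^5\big)=O(n^{5/3}B^5).\qquad∎$$

**Theorem 2.** *Make the assumptions of Section 2.1, and those of the convex or strongly convex case of Section 2.2. Suppose also that $\nabla^2f$ exists and is $2^B$-Lipschitz. Then a randomized algorithm using $O(n^{5/3}B^5)$ bits returns an $\epsilon$-solution of (1) with probability at least $1-2^{-B}$. It makes $(nB)^{O(1)}$ gradient calls and products, and $(nB)^{O(d)}$ proximal calls.*

*Proof.* In the strongly convex case, take $g=f$. In the convex case, take $g=f+\epsilon\,2^{-2B-1}\|\cdot\|^2$. The minimizer of $g(x)+h(Ax-b)$ then has objective gap at most $\epsilon/2$ in (1).

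Choose $\phi$ by Lemma 4. Apply Proposition 1, using Proposition 3 for $g$ and Proposition 2 for $\phi$. By strong convexity, a sufficiently small tolerance $\epsilon'=2^{-O(B)}$ puts the output within $2^{-B}$ of that minimizer. The routine for $\phi$ makes only proximal calls, which gives the stated counts. ∎

Omitting $\phi$ gives the unconstrained case.

**Corollary 1.** *Let $B\ge\log_2(4n)$. Let $f$ be convex, with $2^B$-Lipschitz gradient and Hessian. Suppose that $|f(0)|$, $\|\nabla f(0)\|$ and the norm of some minimizer are at most $2^B$. A randomized algorithm finds $x$ with $f(x)-\min f\le2^{-B}$, with probability at least $1-2^{-B}$, using $(nB)^{O(1)}$ value and gradient queries and $O(n^{5/3}B^5)$ bits.*

## 5 Conclusions

The factor $\kappa_A$ in the bounds of [1] is optimal when the dimension is unrestricted. In a fixed dimension, nearly linear memory suffices to replace it by a factor that is quasi-polynomial in $n$ and the logarithms of the problem constants. If $f$ is convex with a Lipschitz Hessian, $O(n^{5/3}B^5)$ bits suffice to make the gradient and product counts polynomial in those quantities.

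Three questions remain open.

1. Can the number of proximal calls be made polynomial for every $h$?
2. Can the exponent $5/3$ be lowered to $1$?
3. Is the Lipschitz Hessian necessary? We use it to recover second derivatives accurately from gradient differences. Our results therefore do not settle the question of [5] for nonsmooth functions, or for functions with only a Lipschitz gradient.
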